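# A short derivation of the maximum bias of the projection median

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the theorem of Adrover and Yohai (2002) on the maximum asymptotic bias of the projection estimate of location built from the median and the MAD. The setting is theirs: an elliptical central model with a strictly decreasing density generator, dimension $p\ge2$, and a contamination fraction $0<\varepsilon<1/2$. For a point-mass contamination we exhibit a sublevel set of the outlyingness that consists of a single point. This identifies the estimate without any optimization or case analysis over angles. The maximum bias and both sensitivities follow, the latter without the extra monotonicity condition of the original statement.

*Key words and phrases.* Projection median, maximum bias, point-mass contamination, multivariate location.

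## 1. Introduction

Stahel (1981) and Donoho (1982) measured the outlyingness of a point by examining all its one-dimensional projections, and Tyler (1994) proposed the least outlying point as an estimate of location. A related construction for regression, with a bound for its bias, is due to Maronna and Yohai (1993).

Let $\mathbf X$ have distribution $G$ on $\mathbb R^p$. For a unit vector $\mathbf a$, let $M_{\mathbf a}$ be the median of $\mathbf a'\mathbf X$, and let $S_{\mathbf a}$ be its MAD, the median of $|\mathbf a'\mathbf X-M_{\mathbf a}|$. The outlyingness of $\boldsymbol\zeta\in\mathbb R^p$ is

$$
v(\boldsymbol\zeta,G)=\sup_{\|\mathbf a\|=1}\frac{|\mathbf a'\boldsymbol\zeta-M_{\mathbf a}|}{S_{\mathbf a}}. \tag{1}
$$

The MP estimate $\mathbf T_{\rm MP}(G)$ is any minimizer of $v(\cdot,G)$. It is also known as the projection median [Zuo (2003)].

Adrover and Yohai (2002, Theorem 4) found the exact maximum bias of $\mathbf T_{\rm MP}$ at elliptical models with a strictly decreasing generator. Zuo, Cui and Young (2004) also derived the maximum bias of the projection median, together with its influence function and sensitivities. Related results are those of Chen and Tyler (2002) for Tukey's median, and of Adrover and Yohai (2010) for a modified projection estimate.

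The upper bound in the theorem of Adrover and Yohai is easy, and the work lies in showing that it is sharp. They do this by computing the estimate under a distant point mass. They first minimize $v$ along the ray through the mass, and then exclude the points off that ray by a case analysis over angles. Here we replace both steps by a direct check that one sublevel set of $v$ is a single point. Two one-sided inequalities show that the point belongs to the set, and two directions of projection exclude any other point. The check works for every position of the mass.

We claim no novelty for the formulas, only for the argument. Remark 2 compares it step by step with that of Adrover and Yohai. We have not been able to consult the proofs of Zuo, Cui and Young (2004), and so we make no such comparison with them.

Section 2 describes the model and the measures of bias. Section 3 states the results. The proofs, which use no outside results on robust estimates, are collected in the Appendix.

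## 2. The model and the measures of bias

The central distribution $F_{\boldsymbol\mu}$ has density

$$
(\det\Sigma)^{-1/2}f_0\big((\mathbf x-\boldsymbol\mu)'\Sigma^{-1}(\mathbf x-\boldsymbol\mu)\big), \tag{2}
$$

with $\Sigma$ positive definite. Its contamination neighborhood $\mathcal V_\varepsilon(F_{\boldsymbol\mu})$ consists of the mixtures $(1-\varepsilon)F_{\boldsymbol\mu}+\varepsilon F^*$, with $F^*$ arbitrary. We write $G_{\mathbf z}$ for the mixture in which $F^*$ is the point mass $\delta_{\mathbf z}$.

Put $\|\mathbf x\|_\Sigma=(\mathbf x'\Sigma^{-1}\mathbf x)^{1/2}$. For a functional $\mathbf T$ with $\mathbf T(F_{\boldsymbol\mu})=\boldsymbol\mu$, the maximum bias is

$$
B(\mathbf T,\varepsilon,F_{\boldsymbol\mu})=\sup_{G\in\mathcal V_\varepsilon(F_{\boldsymbol\mu})}\|\mathbf T(G)-\boldsymbol\mu\|_\Sigma .
$$

The contamination sensitivity [He and Simpson (1992)] and the standardized gross error sensitivity [see Hampel (1974)] are

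$$
\gamma(\mathbf T,F_{\boldsymbol\mu})=\lim_{\varepsilon\downarrow0}\frac{B(\mathbf T,\varepsilon,F_{\boldsymbol\mu})}{\varepsilon},
\qquad
\gamma^*(\mathbf T,F_{\boldsymbol\mu})=\sup_{\mathbf z}\Big\|\lim_{\varepsilon\downarrow0}\frac{\mathbf T(G_{\mathbf z})-\boldsymbol\mu}{\varepsilon}\Big\|_\Sigma .
$$

The outlyingness is unchanged when the same nonsingular affine map is applied to $\boldsymbol\zeta$ and to $G$, so its set of minimizers is affine equivariant. We may therefore take $\boldsymbol\mu=\mathbf 0$ and $\Sigma=I$, and we do so from now on.

Under $F_{\mathbf 0}$, all projections on unit vectors have the same distribution $H_0$, with density

$$
h_0(t)=\int_{\mathbb R^{p-1}}f_0(t^2+\|\mathbf y\|^2)\,d\mathbf y . \tag{3}
$$

In particular all the $M_{\mathbf a}$ vanish under $F_{\mathbf 0}$, so $\mathbf T_{\rm MP}(F_{\mathbf 0})=\mathbf 0$.

## 3. Maximum bias of the MP estimate

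We use the constants of Adrover and Yohai (2002), suppressing their dependence on $\varepsilon\in(0,1/2)$. Let $U$ have distribution $H_0$, and put

$$
\alpha_1=\frac{1-2\varepsilon}{2(1-\varepsilon)},\qquad \alpha_2=\frac1{2(1-\varepsilon)}=1-\alpha_1 .
$$

Define $m_i(c)$ by $P(|U-c|\le m_i(c))=\alpha_i$ for $i=1,2$, and set $k(c)=c/m_1(c)$. Let

$$
d_1=H_0^{-1}(\alpha_2),\qquad d_2=m_2(d_1),\qquad d_3=m_1(d_1),\qquad d_0=\sup_{0\le c\le d_1}k(c).
$$

Finally, let $\psi(x)=\min\{\max\{x,d_3\},d_2\}$ be the point of $[d_3,d_2]$ nearest to $x$.

Our first theorem locates the estimate under a point mass.

**Theorem 1.** *Let $p\ge2$ and $0<\varepsilon<1/2$, and let $F_{\mathbf 0}$ have density (2) with $\boldsymbol\mu=\mathbf 0$, $\Sigma=I$ and $f_0$ strictly decreasing. Let $\mathbf z\in\mathbb R^p$ and $r=\|\mathbf z\|$. Then $v(\cdot,G_{\mathbf z})$ has a unique minimizer. It equals $\mathbf z$ if $r\le d_1$. If $r>d_1$, it equals*

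$$
\mathbf T_{\rm MP}(G_{\mathbf z})=\frac{d_1+d_0\rho}{r+d_0\rho}\,\mathbf z,\qquad\text{where }\rho=\psi(r-d_1). \tag{4}
$$

The second theorem is Theorem 4 of Adrover and Yohai (2002).

**Theorem 2.** *Let $p\ge2$, and let $F_{\boldsymbol\mu}$ have density (2) with $f_0$ strictly decreasing. Whichever minimizer is chosen in the definition of $\mathbf T_{\rm MP}$, the following statements hold.*

(i) *For $0<\varepsilon<1/2$,*

$$
B(\mathbf T_{\rm MP},\varepsilon,F_{\boldsymbol\mu})=d_1+d_0d_2 .
$$

(ii) *If in addition $k$ is nondecreasing on $[0,d_1]$, then*

$$
B(\mathbf T_{\rm MP},\varepsilon,F_{\boldsymbol\mu})=d_1\Big(1+\frac{d_2}{d_3}\Big).
$$

(iii) *The limits defining the two sensitivities exist and, with the convention $1/\infty=0$,*

$$
\gamma(\mathbf T_{\rm MP},F_{\boldsymbol\mu})=\gamma^*(\mathbf T_{\rm MP},F_{\boldsymbol\mu})=\frac1{h_0(0)} .
$$

Both theorems are proved in the Appendix.

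**Remark 1.** The original statement of (iii) assumes that $k$ is nondecreasing near $0$, which we do not need. The conditions $\varepsilon<1/2$ and $p\ge2$ are implicit there. The first is needed to define the constants. The second cannot be dropped, because for $p=1$ the estimate is the median, whose maximum bias is $d_1$ [Huber (1964)].

**Remark 2.** The univariate facts in Lemmas 1 and 2 below, and the argument for the upper bound, are essentially those of Adrover and Yohai (2002, Lemmas 1–4). The use of distant point masses, formula (4) for $r>d_1+d_2$, and the role of the directions that maximize $k$ also come from that paper.

What changes is the proof of (4). Their Lemmas 4 and 5 write the projected outlyingness in seven branches and minimize a maximum of five functions along the ray. Their Lemma 6 then separates four quadrants, four ranges of the angle and two ranges of the length, leaving several of these cases to the reader. All of this is replaced by inequalities (8)–(12) below. The closing step is an instance of the classical optimality criterion of minimax approximation [see Cheney (1966)], which we verify directly.

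## Appendix

Since $f_0$ is strictly decreasing, it is positive. By (3), $h_0$ is positive, even and nonincreasing in $|t|$. By monotone convergence, and because $f_0$ has at most countably many jumps, $h_0(t)\to h_0(0)$ as $t\to0$.

The functions $m_1$ and $m_2$ are therefore well defined, positive and even. They are nondecreasing in $|c|$, because $P(|U-c|\le t)$ is nonincreasing in $|c|$. By the triangle inequality, they are also Lipschitz with constant $1$.

**Lemma 1.** *Let $L$ be a continuous distribution function, strictly increasing where $0<L<1$, and let $L(q_i)=\alpha_i$ for $i=1,2$. Then every mixture $\tilde L=(1-\varepsilon)L+\varepsilon L^*$ has a unique median, which lies in $[q_1,q_2]$. If $L^*=\delta_y$, the median is the point of $[q_1,q_2]$ nearest to $y$.*

*Proof.* We have $(1-\varepsilon)L\le\tilde L\le(1-\varepsilon)L+\varepsilon$. The upper bound crosses $1/2$ at $q_1$ and the lower bound crosses it at $q_2$. So the medians lie in $[q_1,q_2]$, where $\tilde L$ is strictly increasing. If $L^*=\delta_y$, then $\tilde L$ equals the lower bound to the left of $y$ and the upper bound from $y$ on. It therefore crosses $1/2$ at $q_1$, $y$ or $q_2$, according as $y<q_1$, $q_1\le y\le q_2$ or $y>q_2$. □

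**Lemma 2.** *For every $G\in\mathcal V_\varepsilon(F_{\mathbf 0})$ and every unit vector $\mathbf a$,*

$$
|M_{\mathbf a}|\le d_1,\qquad m_1(0)\le S_{\mathbf a}\le d_2,\qquad |M_{\mathbf a}|\le d_0S_{\mathbf a}. \tag{5}
$$

*If $G=G_{\mathbf z}$ and $s=\mathbf a'\mathbf z\ge0$, then*

$$
(M_{\mathbf a},S_{\mathbf a})=
\begin{cases}
(s,\ m_1(s)), & s\le d_1,\\
(d_1,\ \psi(s-d_1)), & s\ge d_1 .
\end{cases} \tag{6}
$$

*Proof.* Apply Lemma 1 first to the law of $U$, for which $[q_1,q_2]=[-d_1,d_1]$. Then apply it to the law of $|U-M_{\mathbf a}|$, for which $q_i=m_i(M_{\mathbf a})$. This gives $|M_{\mathbf a}|\le d_1$ and $m_1(M_{\mathbf a})\le S_{\mathbf a}\le m_2(M_{\mathbf a})$. Now (5) follows from the monotonicity of the $m_i$ and the definition of $d_0$. Under $G_{\mathbf z}$, the two contaminating masses are at $s$ and $|s-M_{\mathbf a}|$, which gives (6). □

By (5), $v(\cdot,G)$ is Lipschitz and tends to infinity with $\|\boldsymbol\zeta\|$, so minimizers exist. Also, $M_{-\mathbf a}=-M_{\mathbf a}$ and $S_{-\mathbf a}=S_{\mathbf a}$, so under $G_{\mathbf z}$ the supremum in (1) may be restricted to $\mathbf a'\mathbf z\ge0$.

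**Proof of Theorem 1.** If $r\le d_1$, then $M_{\mathbf a}=\mathbf a'\mathbf z$ for every $\mathbf a$, so $\mathbf z$ is the only zero of $v(\cdot,G_{\mathbf z})$.

Suppose that $r>d_1$. Let $\lambda\in(0,1)$ be the coefficient of $\mathbf z$ in (4), and put $\beta=(1-\lambda)d_0$. The definition of $\lambda$ is equivalent to

$$
\lambda r-d_1=\beta\rho . \tag{7}
$$

It suffices to prove that

$$
\{\boldsymbol\zeta: v(\boldsymbol\zeta,G_{\mathbf z})\le\beta\}=\{\lambda\mathbf z\}.
$$

*The point $\lambda\mathbf z$ belongs to the set.* Let $\mathbf a$ be a unit vector with $s=\mathbf a'\mathbf z\in[0,r]$. We must show that $|\lambda s-M_{\mathbf a}|\le\beta S_{\mathbf a}$. Since $M_{\mathbf a}\le s$, (5) gives

$$
M_{\mathbf a}-\lambda s\le(1-\lambda)M_{\mathbf a}\le\beta S_{\mathbf a}. \tag{8}
$$

The opposite difference $\lambda s-M_{\mathbf a}$ is nonpositive when $s\le d_1$. Otherwise write $s-d_1=\theta(r-d_1)$ with $0<\theta\le1$. The definition of $\psi$ shows that $\theta\psi(x)\le\psi(\theta x)$. Hence, by (6) and (7),

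$$
\lambda s-M_{\mathbf a}=\theta(\lambda r-d_1)-(1-\theta)(1-\lambda)d_1\le\beta\theta\rho\le\beta\psi(s-d_1)=\beta S_{\mathbf a}. \tag{9}
$$

*No other point belongs to the set.* Let $v(\boldsymbol\zeta,G_{\mathbf z})\le\beta$ and put $\mathbf e=\mathbf z/r$. Since $p\ge2$, we can write

$$
\boldsymbol\zeta=\lambda\mathbf z+x\mathbf e+y\mathbf u,\qquad y\ge0,
$$

where $\mathbf u$ is a unit vector orthogonal to $\mathbf e$. Projecting on $\mathbf e$ and using (6) and (7), we get

$$
\lambda r+x=\mathbf e'\boldsymbol\zeta\le d_1+\beta\rho=\lambda r, \tag{10}
$$

so $x\le0$. The continuous function $k$ attains the value $d_0>0$ at some $c\in(0,d_1]$. Take

$$
\mathbf a=(c/r)\,\mathbf e-\sqrt{1-c^2/r^2}\;\mathbf u .
$$

Then $\mathbf a'\mathbf z=c$, so (6) gives $M_{\mathbf a}=c=d_0S_{\mathbf a}$, and

$$
\mathbf a'\boldsymbol\zeta\ge M_{\mathbf a}-\beta S_{\mathbf a}=\lambda c. \tag{11}
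$$

Substituting the expressions for $\mathbf a$ and $\boldsymbol\zeta$ in (11), we obtain

$$
(c/r)\,x\ge\sqrt{1-c^2/r^2}\;y . \tag{12}
$$

Since $x\le0\le y$ and $0<c<r$, this forces $x=y=0$. □

**Proof of Theorem 2.** (i) Let $G\in\mathcal V_\varepsilon(F_{\mathbf 0})$, and let $\boldsymbol\zeta\ne\mathbf 0$ minimize $v(\cdot,G)$. By (5), $v(\boldsymbol\zeta,G)\le v(\mathbf 0,G)\le d_0$. Taking $\mathbf a=\boldsymbol\zeta/\|\boldsymbol\zeta\|$ in (1) gives

$$
\|\boldsymbol\zeta\|\le M_{\mathbf a}+d_0S_{\mathbf a}\le d_1+d_0d_2 .
$$

Conversely, $\rho=d_2$ in (4) once $r\ge d_1+d_2$. So $\|\mathbf T_{\rm MP}(G_{\mathbf z})\|\to d_1+d_0d_2$ as $r\to\infty$.

(ii) In this case $d_0=k(d_1)=d_1/d_3$.

(iii) Let $\varepsilon\downarrow0$. From $H_0(d_1)-1/2=\varepsilon/(2(1-\varepsilon))$ we get $d_1\to0$ and $d_1/\varepsilon\to1/(2h_0(0))$. Both $m_1(0)$ and $m_2(0)$ tend to $H_0^{-1}(3/4)>0$. By the Lipschitz property, so do $d_2$ and $d_3$, and hence so does any $\rho\in[d_3,d_2]$. Since $d_1/d_3\le d_0\le d_1/m_1(0)$, it follows that $d_0\rho/d_1\to1$. Therefore

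$$
d_0\rho\to0\quad\text{and}\quad\frac{d_1+d_0\rho}{\varepsilon}\to\frac1{h_0(0)},\qquad\text{uniformly in }\rho\in[d_3,d_2]. \tag{13}
$$

Taking $\rho=d_2$ and using (i) gives $\gamma=1/h_0(0)$. For fixed $\mathbf z\neq\mathbf 0$ we eventually have $\|\mathbf z\|>d_1$, so (4) and (13) yield

$$
\lim_{\varepsilon\downarrow0}\frac{\mathbf T_{\rm MP}(G_{\mathbf z})}{\varepsilon}=\frac{\mathbf z}{h_0(0)\,\|\mathbf z\|}.
$$

For $\mathbf z=\mathbf 0$ the limit is $\mathbf 0$, by Theorem 1. Hence $\gamma^*=1/h_0(0)$. □

## References

Adrover, J. and Yohai, V. (2002). Projection estimates of multivariate location. *Ann. Statist.* **30** 1760–1781.

Adrover, J. G. and Yohai, V. J. (2010). A new projection estimate for multivariate location with minimax bias. *J. Multivariate Anal.* **101** 1400–1411.

Chen, Z. and Tyler, D. E. (2002). The influence function and maximum bias of Tukey's median. *Ann. Statist.* **30** 1737–1759.

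Cheney, E. W. (1966). *Introduction to Approximation Theory.* McGraw-Hill, New York.

Donoho, D. L. (1982). Breakdown properties of multivariate location estimators. Ph.D. qualifying paper, Dept. Statistics, Harvard Univ.

Hampel, F. R. (1974). The influence curve and its role in robust estimation. *J. Amer. Statist. Assoc.* **69** 383–393.

He, X. and Simpson, D. G. (1992). Robust direction estimation. *Ann. Statist.* **20** 351–369.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

Maronna, R. A. and Yohai, V. J. (1993). Bias-robust estimates of regression based on projections. *Ann. Statist.* **21** 965–990.

Stahel, W. A. (1981). Breakdown of covariance estimators. Research Report 31, Fachgruppe für Statistik, ETH, Zürich.

Tyler, D. E. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. *Ann. Statist.* **22** 1024–1044.

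Zuo, Y. (2003). Projection-based depth functions and associated medians. *Ann. Statist.* **31** 1460–1490.

Zuo, Y., Cui, H. and Young, D. (2004). Influence function and maximum bias of projection depth based estimators. *Ann. Statist.* **32** 189–218.
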